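# Partial Disentanglement from Sparsity Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

*Mechanism sparsity* is known to disentangle latent factors under two further conditions: the true mechanisms must have *sufficient variability*, and the learned graph must have no more edges than the true one. The first fails for many standard nonlinear systems, and the second involves a number the learner does not know. In this work, we drop both. For exponential family mechanisms, we show that every system of bounded degree splits into two parts. One is described by fixed local quantities, each of which depends on boundedly many latents in *every* bounded-degree model of the data. The other is a linear Gaussian subsystem, attached to the first by a coupling of small rank. We then treat nonparametric and discrete factors, allowing instantaneous dependencies. Under a local condition, a representation has sparse dynamics *if and only if* it is related to the true factors by a sparse map. This condition can also be checked on the learned model instead of being assumed of the ground truth. All bounds on entanglement are independent of the number of factors.

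## 1 Introduction

Causal representation learning aims to recover high-level variables, and the mechanisms relating them, from low-level observations (Schölkopf et al., 2021). Many representations explain the same data, so an inductive bias is needed. A natural one is that each variable interacts with only a few others.

Lachapelle et al. (2022) turned this bias into an identifiability theorem. Lachapelle and Lacoste-Julien (2022) extended it to all graphs by introducing *partial disentanglement*, in which a true factor may depend on some of the learned latents but not on all of them. Both results need more than sparsity. They assume that the Jacobians of the true transition span *all* matrices supported on the graph, so that every edge varies independently of the others. This excludes reaction–diffusion equations, gradient systems with interactions, and any system with two edges of constant strength. They also assume that the learner has found a model at least as sparse as the truth.

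This leaves a basic question open. If the world is sparse and we fit *some* sparse model to it, what have we learned about its factors?

**Contributions:** We answer this question in three settings.

- For the exponential family model of Lachapelle and Lacoste-Julien (2022), we prove a structure theorem that assumes only bounded degrees and linear identifiability (Thm. 6). All sparse models share the same local quantities, and these describe the whole state apart from a nearly decoupled linear Gaussian subsystem. For translation-invariant systems the decoupling is exact (Cor. 8).
- For nonparametric mechanisms, we show under a local nonlinearity condition that the degree of the learned dynamics and the amount of entanglement bound each other polynomially (Thm. 11). Conditional independence is not needed.
- We prove the same equivalence for discrete factors under arbitrary relabellings of the state space. No nonlinearity is needed there.

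The closest result is the nonparametric theory of Lachapelle et al. (2026), which retains conditional independence, a spanning assumption and the edge bound. Related guarantees also combine a linear independence condition with minimal sparsity (Zhang et al., 2024; Baumgartner et al., 2026; Zheng et al., 2026). Where these theorems apply, their conclusions are sharper than ours. Arnal et al. (2024) study learning under a hidden sparse factorization of a discrete space. Analogous questions about the uniqueness of locality have been studied for generic quantum Hamiltonians (Cotler et al., 2019) and for the algebra of all band operators (Baudier et al., 2022). Our results concern a single system, which need not be generic.

## 2 Background

### 2.1 A latent causal model

The latent state $Z^t$ lies in $\mathcal Z=\mathcal Z_1\times\dots\times\mathcal Z_d$. The $\mathcal Z_i$ are open intervals in the *continuous case* and finite sets in the *discrete case*. Given actions $A^t\in\mathcal A$, the state is a Markov chain with a positive initial density and a positive continuous transition density $p(z'\mid z,a)$.

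We observe the actions and $X^t=f(Z^t)+N^t$, where $N^t$ is independent Gaussian noise of known variance. The decoder $f$ is injective. In the continuous case it is a diffeomorphism onto a closed submanifold. We write $\theta=(f,p)$ for the ground truth and $\hat\theta=(\hat f,\hat p)$ for a learned model.

An *exponential family model* is a continuous model with
$$p(z'\mid z,a)\propto\prod_{i=1}^d h_i(z_i')\exp\{z_i'\,\lambda_i(z,a)\}.\tag{1}$$
This is the setting of the main theorem of Lachapelle and Lacoste-Julien (2022), with one time lag and with the sufficient statistics used as coordinates. We assume that $\lambda$ is $C^1$ in $z$ and that conditional variances are finite. We also assume that any two actions are joined within $\mathcal A$ by changing one coordinate at a time.

The coordinates of $(z,a)$ are called *inputs*. The graph $G=[G^z\ G^a]$ is a binary matrix, and $\lambda_i$ depends on input $j$ only if $G_{ij}=1$. We write $\mathbf{Ch}_j=\{i:G_{ij}=1\}$.

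### 2.2 Model equivalence and partial disentanglement

**Definition 1 (Equivalence).** The models $\theta$ and $\hat\theta$ are **equivalent via** a bijection $u:\hat{\mathcal Z}\to\mathcal Z$ when
$$\hat p(\hat z'\mid\hat z,a)=p(u(\hat z')\mid u(\hat z),a)\,|\det Du(\hat z')|.\tag{2}$$
In the continuous case $u$ must be a diffeomorphism. In the discrete case the determinant is omitted, and the two models may have different numbers of factors.

Two models that give the same law to two consecutive observations, for all actions, are equivalent. The argument is standard (Khemakhem et al., 2020). Dividing by the characteristic function of the noise shows that the noiseless observations have the same law. The decoders then have the same image, and (2) is the change of variables formula for $u=f^{-1}\circ\hat f$.

We measure partial disentanglement by counting dependencies.

**Definition 2 ($K$-disentanglement).** A matrix is **$K$-sparse** when each row and each column has at most $K$ nonzero entries. A map between product spaces is $K$-sparse when each output depends on at most $K$ coordinates and each coordinate affects at most $K$ outputs. A model equivalent to $\theta$ via $u$ is **$K$-disentangled** when $u$ is $K$-sparse.

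Thus $K=1$ is complete disentanglement, while a typical rotation has $K=d$. We seek bounds on $K$ that do not involve $d$. All degree bounds below are positive integers.

### 2.3 Linear identifiability

**Theorem 3 (Khemakhem et al., 2020; Lachapelle et al., 2022).** *Let $\theta$ and $\hat\theta$ be exponential family models that are equivalent via $u$. Suppose the values of $\lambda$ lie in no affine hyperplane. Then $u(\hat z)=L\hat z+b$ for an invertible matrix $L$, and*
$$\hat\lambda(\hat z,a)=L^\top\lambda(u(\hat z),a)+\text{const}.\tag{3}$$

App. A.1 recalls the short proof. Fix a reference point $(z^\circ,a^\circ)$, and rescale the factors of each model to have conditional variance one at this point. Rescaling preserves the form (1), the graphs and the zeros of $L$. Both conditional covariance matrices become the identity, so **$L$ is orthogonal**. We use this normalization throughout.

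## 3 Partial Disentanglement from Sparsity Alone

### 3.1 Local quantities and linear Gaussian subsystems

We first construct the quantities that all sparse models will share. Let $\mathcal M$ be the linear span of the Jacobians $D_z\lambda(z,a)$, and let $W=D_z\lambda(z^\circ,a^\circ)$. Call a factor *Gaussian* when its conditional law at the reference point is Gaussian.

**Definition 4 (Local quantities).** For an input $j$, let $\mathcal M_j$ consist of the matrices in $\mathcal M$ whose rows outside $\mathbf{Ch}_j$ vanish. Let $E_j\subset\mathbb R^d$ be spanned by

1. the rows and columns of the matrices in $\mathcal M_j$, and
2. if $j$ is an action coordinate, the differences $\lambda(z,a)-\lambda(z,\tilde a)$ where $a$ and $\tilde a$ differ only in $j$.

The rows of the matrix $B_0$ consist of a basis of each $E_j$, together with the unit vector $e_i$ for each non-Gaussian factor $i$. The matrix $B_{n+1}$ is obtained by stacking $B_n$, $B_nW$ and $B_nW^\top$. The entries of $B_nz$ are the **local quantities of depth $n$**.

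At depth zero we collect the directions that are nonlinear, affected by actions, or non-Gaussian. Each further step adds the directions coupled linearly to those already collected, as in the decomposition of Kalman (1963). The matrices $B_n$ are built from the ground truth alone.

**Definition 5 (Linear Gaussian subsystem).** Given a subspace $U\subset\mathbb R^d$, write $z=y+w$ with $y\in U^\perp$ and $w\in U$. We call $U$ a **linear Gaussian subsystem with coupling rank at most $r$** when
$$p(z'\mid z,a)\propto g(y')\,e^{\langle y',\,\nu(y,a)+R_1w\rangle}\;e^{-\frac12\|w'-R_0w-R_2y-c\|^2}$$
for some functions $g,\nu$, a vector $c$, and linear maps $R_0,R_1,R_2$ with $\operatorname{rank}R_1,\operatorname{rank}R_2\le r$.

When $r=0$, the component $w$ is a linear Gaussian autoregression that neither affects nor is affected by the rest of the system.

### 3.2 Identifying what all sparse models share

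We can now state our first main result. It is proved in App. A.3.

**Theorem 6 (Structure of sparse models).** *Let $\theta$ be an exponential family model with a $\Delta$-sparse graph, and suppose the values of $\lambda$ lie in no affine hyperplane. Let $U_n=\ker B_n$.*

1. ***[Shared local quantities]*** *For every equivalent exponential family model with a $\hat\Delta$-sparse graph $\hat G$, the matrix $B_nL$ is $K_n$-sparse, where*
$$K_n=21\,\Delta^6\hat\Delta\,(3\hat\Delta)^n.$$
*Without any bound on the learned degrees, $\|B_0L\|_0\le20\Delta^6\|\hat G\|_0+d$.*
2. ***[Linear Gaussian remainder]*** *The space $U_n$ is a linear Gaussian subsystem with coupling rank at most $\dim U_n-\dim U_{n+1}$. In particular, for every integer $m\ge1$, this rank is at most $d/m$ for some $n<m$.*

Since $B_nz=B_nL\hat z+B_nb$, the **first part** says that each local quantity can be read from at most $K_n$ learned latents. It also says that each learned latent affects at most $K_n$ local quantities. Taking $\hat\theta=\theta$ shows that $B_n$ is itself sparse.

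The **second part** describes everything the local quantities miss. Linear Gaussian dynamics thus play the role for mechanism sparsity that Gaussian sources play in linear ICA (Comon, 1994).

A product of a $c$-sparse and a $K$-sparse matrix is $cK$-sparse. This gives a guarantee for the factors themselves.

**Corollary 7.** *In the setting of Thm. 6, suppose $CB_n=I$ for a $c$-sparse matrix $C$. Then every equivalent exponential family model with a $\hat\Delta$-sparse graph is $cK_n$-disentangled.*

For spatially homogeneous systems, a fixed depth removes the coupling entirely.

**Corollary 8 (Lattice systems).** *In the setting of Thm. 6, suppose the factors are indexed by $\Gamma\times\{1,\dots,q\}$ for a finite abelian group $\Gamma$. Suppose they are Gaussian with unit variance, there are no actions, and $\lambda$ and $G$ commute with the translations of $\Gamma$. Take $z^\circ=0$. Then $U_{q-1}$ has coupling rank zero.*

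**The sufficient variability assumptions.** Under the assumptions of Lachapelle and Lacoste-Julien (2022), $\mathcal M$ contains $e_ie_j^\top$ for every edge of $G^z$. Moreover, the differences along an action span the coordinates of its children. Hence the unit vector of every non-isolated factor lies in some $E_j$. If no factor is isolated, Cor. 7 applies with $n=0$ and $c=2\Delta^2$, by the support bound in App. A.2.

#### 3.2.1 Examples & interpretation

In these examples the noise is standard Gaussian, and $\varphi$ is a non-affine $C^1$ function applied to each coordinate. App. A.5 verifies the claims.

**(a) Reaction–diffusion.** Let $\lambda(z)=Vz+\varphi(z)$ with $V$ sparse. The Jacobians span at most $d+1$ dimensions, so sufficient variability fails whenever $\|G\|_0>d+1$. Nevertheless, every equivalent model with a $\hat\Delta$-sparse graph is $\hat\Delta$-disentangled, and this bound can be attained. The graph is constrained as well: after a permutation, the endpoints of each edge of $V$ are within distance three in $\hat G$.

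**(b) Factors that act only linearly.** Give each site of (a) a second factor $r_i$ with natural parameter $z_i$, and add $r_i$ to the mechanism of $z_i$. The new factors play a role like that of the recovery variables of a FitzHugh–Nagumo network. Cor. 7 applies at depth one, so they too are partially disentangled.

**(c) The linear Gaussian exception is necessary.** Let $\lambda(z)=Vz$, where $V$ is the adjacency matrix of a path and $d+1$ is an odd prime. The eigenvectors of $V$ give an equivalent model with a diagonal graph, and its matrix $L$ has no zero entry.

**(d) The matrix $B_n$ is necessary.** Let $S$ be the cyclic shift on $d\ge3$ coordinates, and put $R=I+S/2$ and $\hat R=I/2+S$. The mechanisms $R^\top\varphi(Rz)$ and $\hat R^\top\varphi(\hat R\hat z)$ define equivalent models with the same graph. Here $U_0=\{0\}$, and yet $L$ has no zero entry. What the two models share are the local quantities
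$$z_i+\tfrac12z_{i+1}=\tfrac12\hat z_i+\hat z_{i+1}.$$

### 3.3 Nonparametric and discrete latent factors

We now leave the exponential family, so $u$ need not be linear. The following notion of sparsity also allows instantaneous dependencies.

**Definition 9 (Interaction degree).** A model has **interaction degree at most $\Delta$** when
$$\log p(z'\mid z,a)=h(z')-A(z,a)+\sum_c\psi_c(z'_{I_c},z_{I_c},a),$$
where each index set $I_c$ has at most $\Delta$ elements and each index lies in at most $\Delta$ of these sets. The functions $h$, $A$ and $\psi_c$ are arbitrary.

Conditionally independent factors with a $\Delta$-sparse temporal graph have interaction degree at most $\Delta+1$, whatever their densities. Dynamic Bayesian networks of bounded degree with instantaneous edges are covered too.

**Definition 10 (Features and anchors).** A **feature** of $\theta$ is a linear combination of constants and of functions of the forms
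$$z\mapsto\log\frac{p(z\mid y,a)}{p(z\mid\tilde y,\tilde a)},\qquad z\mapsto\log\frac{p(y\mid z,a)}{p(\tilde y\mid z,a)}.\tag{4}$$

An **anchor on $S$** is a finite vector of features $F(z)=\Phi(z_S)$ that depends only on the factors in $S$. In the continuous case we also require $\Phi$ to be $C^1$ and *curved*. This means that $D\Phi(x^*)$ is injective at some point $x^*$, and that its range differs from the range of $D\Phi(x)$ for all $x\ne x^*$ near $x^*$.

The model is **$s$-anchored** when every factor $z_j$ is a function of an anchor on a set $S_j\ni j$, where $|S_j|\le s$ and each factor lies in at most $s$ of the sets $S_j$.

Our second main result is proved in App. A.4.

**Theorem 11 (Sparsity is equivalent to partial disentanglement).** *Let $\theta$ and $\hat\theta$ be equivalent via $u$, and let $\hat\theta$ have interaction degree at most $\hat\Delta$. In the discrete case, let every factor of either model take at most $q\ge2$ values.*

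1. *Every anchor of $\theta$ on at most $s$ factors is a function of at most $s\hat\Delta^4$ learned latents in the continuous case, and of at most $q^s\hat\Delta^4$ in the discrete case.*
2. *If $\theta$ is $s$-anchored, then $\hat\theta$ is $K$-disentangled, where*
$$K=s^2\hat\Delta^4\quad\text{(continuous)},\qquad K=s^2q^s\hat\Delta^{6q^s}\quad\text{(discrete)}.$$
3. *Conversely, if $\theta$ has interaction degree at most $\Delta$ and $u$ is $K$-sparse for some $K$, then $\hat\theta$ has interaction degree at most $K\Delta$.*

For a sparse anchored system, parts 2 and 3 characterize the representations with sparse dynamics: they are exactly those related to the true factors by a sparse map. No stronger qualitative conclusion can follow from bounded degree alone.

**Anchors in the continuous case.** Curvature is needed at only one point, and one nonlinear function can supply it. For example, let $p(z'\mid z)\propto h(z')e^{\langle z',\lambda(z)\rangle}$, where $h$ need not be a product and the values of $\lambda$ lie in no affine hyperplane. All coordinates $z_i$ and all mechanisms $\lambda_i$ are then features.

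Suppose some $C^2$ mechanisms depend only on $z_S$ after their linear terms are removed, and their Hessians have no common null vector in $\mathbb R^S$ at some point. Together with $z_S$ they form an anchor. Indeed, the range of $D\Phi$ is the graph of their Jacobian, and this Jacobian is a locally injective function of $z_S$. Example (a) is therefore 1-anchored when $\varphi$ is $C^2$. Example (c) shows that curvature cannot be omitted.

**Anchors in the discrete case.** Consider conditionally independent factors, each with at least two values, and a $\Delta$-sparse temporal graph. In the second ratio of (4), let $y$ and $\tilde y$ differ only in coordinate $i$. These ratios encode the conditional law of factor $i$, and they form an anchor on its parents. Part 1 therefore shows, with no further assumption, that *every true mechanism is a function of boundedly many learned latents*. For almost every choice of probability tables, different parent values give different laws. The model is then $\Delta^2$-anchored as soon as every factor has a child.

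**Checking the condition on the learned model.** Equivalence is symmetric, so the two models can exchange roles. Suppose a continuous learned model fits the data and is $s$-anchored, which is a property of $\hat p$ alone. If the ground truth has interaction degree at most $\Delta$, then every learned latent is a function of at most $s\Delta^4$ true factors. No assumption on the true mechanisms other than their sparsity is used.

## 4 Conclusion

We showed that mechanism sparsity yields partial disentanglement without sufficient variability and without a sparsest graph. In the exponential family, all sparse models share a set of local quantities that miss only a linear Gaussian subsystem (Thm. 6). For anchored nonparametric and discrete systems, sparse dynamics and bounded entanglement are equivalent (Thm. 11).

The results assume an exact fit and one time lag. Their general constants are large, so they are informative when the number of factors is large compared with the degrees. Example (a) shows that entanglement can grow linearly with $\hat\Delta$, and we do not know the best exponents in Thm. 11.

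## A Theory

### A.1 First insight

Substitute (2) into the ratios (4). The determinant cancels in the first ratio and contributes a constant to the second. Hence *if $\phi$ is a feature of $\theta$, then $\phi\circ u$ is a feature of $\hat\theta$*. This cancellation is a standard device in nonlinear ICA.

For exponential family models, the first ratio gives
$$\langle u(\hat z),\lambda(x_1)-\lambda(x_2)\rangle=\langle\hat z,\hat\lambda(\hat x_1)-\hat\lambda(\hat x_2)\rangle+\text{const}.$$
Here $x_1,x_2$ are state–action pairs and $\hat x_1,\hat x_2$ are their learned counterparts. The differences $\lambda(x_1)-\lambda(x_2)$ span $\mathbb R^d$, so $u$ is affine. Comparing coefficients gives (3), which proves Thm. 3.

As observed by Lachapelle et al. (2022), differentiating and differencing (3) gives two facts.

- **(F1)** For every $M\in\mathcal M$, the matrix $L^\top ML$ vanishes outside $\hat G^z$.
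- **(F2)** If $v$ is a difference of $\lambda$ along action coordinate $j$, then $L^\top v$ is supported on the children of $j$ in $\hat G$.

Earlier proofs apply (F1) to matrices with a single nonzero entry, which sufficient variability provides. Our observation is that *low rank* is enough, because a sparse matrix of low rank involves few coordinates. Sparsity of the truth provides such matrices: changing one input alters at most $\Delta$ rows of the Jacobian.

### A.2 Central lemmas

**Exponential family models.** The next two lemmas are in the setting of Thm. 6. For an input $j$, let $T_j$ consist of $\mathbf{Ch}_j$ and all latent parents of its members. Every vector of $E_j$ is supported on $T_j$, so
$$\dim E_j\le|T_j|\le\Delta+\Delta^2\le2\Delta^2.$$
A factor $i$ lies in $T_j$ only if $j$ is a parent of $i$ or of a child of $i$. Hence each factor lies in at most $2\Delta^2$ of the sets $T_j$.

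**Lemma 12 (Rows).** *If $\hat G$ is $\hat\Delta$-sparse, then every vector in $L^\top E_j$ has at most $2\Delta^2\hat\Delta$ nonzero entries.*

*Proof.* Let $M\in\mathcal M_j$. Since $L$ is invertible, $L^\top$ maps the column space of $M$ onto the column space of $L^\top ML$. It likewise maps the row space onto the row space. By (F1) and (F2), $L^\top E_j$ is therefore spanned by vectors with at most $\hat\Delta$ nonzero entries. Choose a basis among them. It has at most $2\Delta^2$ members, and every vector of $L^\top E_j$ is supported on the union of their supports. ∎

**Lemma 13 (Columns).** *Let $\delta_k$ be the number of parents plus the number of children of latent $k$ in $\hat G$. Then $\ell=Le_k$ is orthogonal to $E_j$ for all but at most $5\Delta^4\delta_k$ inputs $j$.*

*Proof.* By (F2), at most $\delta_k$ action coordinates have a difference that is not orthogonal to $\ell$. For every other input $j$ with $\ell\not\perp E_j$, some $M\in\mathcal M_j$ has $M\ell\ne0$ or $M^\top\ell\ne0$. Call this nonzero vector $w_j$. It is supported on $T_j$.

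The vector $L^\top w_j$ is the $k$th column or the $k$th row of $L^\top ML$. By (F1), it is supported on the learned children and parents of $k$. So the $w_j$ span a space of dimension at most $\delta_k$.

Choose a basis among the $w_j$. The union $T$ of its supports has at most $2\Delta^2\delta_k$ elements. Every $w_j$ is nonzero and supported on $T$, so $T_j$ meets $T$. This happens for at most $2\Delta^2|T|\le4\Delta^4\delta_k$ inputs. Adding the action coordinates gives the bound. ∎

**General models.** The next two lemmas are in the setting of Thm. 11. Join two learned latents when they lie in a common set $\hat I_c$ of Def. 9. Let $N_r(J)$ be the set of latents within distance $r$ of $J$ in this graph. A latent and its neighbours number at most $\hat\Delta(\hat\Delta-1)+1\le\hat\Delta^2$, so
$$|N_r(J)|\le|J|\,\hat\Delta^{2r}.\tag{5}$$

Let $F=\Phi(z_S)$ be an anchor of $\theta$, and put $\hat F=F\circ u$. By App. A.1, $\hat F$ is a vector of features of $\hat\theta$. The terms $\hat h$ and $\hat A$ of Def. 9 contribute only constants to a feature. Thus
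$$\hat F(\hat z)=\text{const}+\sum_c\hat F_c(\hat z_{\hat I_c}).\tag{6}$$
This has the following consequence.

- **(F3)** When the coordinates in $J$ are changed, the change in $\hat F$ depends only on the old and new values of the coordinates in $N_1(J)$.

**Lemma 14 (Continuous anchors).** *Let $\Phi$ be curved at $x^*$, and let $u_S(\hat z^*)=x^*$. Let $J$ be a set of $|S|$ latents for which $\partial_Ju_S(\hat z^*)$ is invertible. Then $\hat F$ depends only on the latents in $N_2(J)$.*

*Proof.* Let $Y$ be the set of points that agree with $\hat z^*$ on $N_1(J)$. It is connected. By (F3), $\partial_J\hat F$ is constant on $Y$:
$$D\Phi(u_S(\hat z))\,\partial_Ju_S(\hat z)=D\Phi(x^*)\,\partial_Ju_S(\hat z^*)\qquad(\hat z\in Y).$$
The right side has the same range as $D\Phi(x^*)$, which has dimension $|S|$. This range is contained in that of $D\Phi(u_S(\hat z))$, which has dimension at most $|S|$. So the two ranges are equal.

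By curvature, $x^*$ is an isolated point of the connected set $u_S(Y)$. Hence $u_S(Y)=\{x^*\}$, and $\hat F$ is constant on $Y$.

Now let $k\notin N_2(J)$, so that $N_1(k)$ and $N_1(J)$ are disjoint. Take two points that differ only in coordinate $k$, and reset their coordinates in $N_1(J)$ to those of $\hat z^*$. By (F3), this does not alter the difference between their values of $\hat F$. Both points now lie in $Y$, so that difference is zero. ∎

The discrete counterpart is in the spirit of the theorem that Boolean functions of low degree depend on few variables (Nisan and Szegedy, 1994). Call a latent *relevant* when $\hat F$ depends on it.

**Lemma 15 (Discrete anchors).** *Suppose $F$ takes at most $Q$ values.*

1. *There are no $Q$ relevant latents at pairwise distance at least three. Consequently, at most $Q\hat\Delta^4$ latents are relevant.*
2. *If $k$ is relevant, then $\hat F=F^{\rm in}+F^{\rm out}$, where the two terms depend on disjoint sets of latents. Moreover, $F^{\rm in}$ is a nonconstant function of the latents in $N_{3Q}(k)$.*

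*Proof.* Suppose $k_1,\dots,k_Q$ are relevant and at pairwise distance at least three. For each $i$, choose values on $N_1(k_i)$ and a change of coordinate $k_i$ that adds a vector $b_i\ne0$ to $\hat F$. Choose a vector $\alpha$ with $\langle\alpha,b_i\rangle\ne0$ for all $i$. After reversing some of the changes, all these inner products are positive.

The sets $N_1(k_i)$ are disjoint, so one point carries all the chosen starting values. Apply the $Q$ changes in turn. By (F3), $\langle\alpha,\hat F\rangle$ increases strictly each time. This produces $Q+1$ distinct values, a contradiction.

Now take a maximal set of relevant latents at pairwise distance at least three. Every relevant latent is within distance two of this set, so (5) completes part 1.

For part 2, relevant latents cannot occur at all of the distances $0,3,\dots,3(Q-1)$ from $k$. So for some $1\le\rho\le3Q$, no latent at distance exactly $\rho$ is relevant. Freeze the latents at that distance in (6), which does not change $\hat F$. No set $\hat I_c$ contains both a latent at distance less than $\rho$ and one at distance greater than $\rho$. Hence the sum splits into an inner and an outer part. The inner part is nonconstant because $k$ is relevant. ∎

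### A.3 Proof of Theorem 6 and Corollary 8

We proceed in four steps. The first two prove the sparsity bounds, and the last two describe $U_n$.

**Step 1: Depth zero.** We use the Darmois–Skitovich theorem (see Comon, 1994). It states that if two linear forms in independent random variables are independent, then every variable with a nonzero coefficient in both forms is Gaussian.

Given the reference point, both $Z^t$ and $L^\top(Z^t-b)$ have independent coordinates. So if factor $i$ is not Gaussian, row $i$ of $L$ has exactly one nonzero entry. Since $L$ is orthogonal, this entry is $\pm1$ and is the only nonzero entry of its column. The non-Gaussian rows of $B_0L$ thus have one nonzero entry each, and they contribute at most one to each column.

By Lemma 12, every other row of $B_0L$ has at most $2\Delta^2\hat\Delta$ nonzero entries. Each $E_j$ contributes at most $2\Delta^2$ rows. By Lemma 13, column $k$ therefore has at most $10\Delta^6\delta_k+1$ nonzero entries.

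Since $\delta_k\le2\hat\Delta$, the matrix $B_0L$ is $K_0$-sparse. Since $\sum_k\delta_k\le2\|\hat G\|_0$, we also obtain the bound on $\|B_0L\|_0$.

**Step 2: Larger depths.** Put $\hat W=L^\top WL$, which is $\hat\Delta$-sparse by (F1). Orthogonality of $L$ gives
$$B_nWL=(B_nL)\hat W,\qquad B_nW^\top L=(B_nL)\hat W^\top.$$
If $B_nL$ is $K_n$-sparse, these two matrices are $K_n\hat\Delta$-sparse. Stacking the three shows that $B_{n+1}L$ is $3\hat\Delta K_n$-sparse. This proves part 1.

**Step 3: The dynamics on $U=U_n$.** Let $P$ be the orthogonal projection onto $U$, and put $P^\perp=I-P$. The space $U$ is orthogonal to every $E_j$.

Changing input $j$ changes the Jacobian by an element of $\mathcal M_j$. Any $(z,a)$ is reached from the reference point by finitely many such changes. Hence both $D_z\lambda(z,a)-W$ and its transpose vanish on $U$.

Put $\kappa(z,a)=\lambda(z,a)-Wz$. Since $\mathcal Z$ is convex, $\kappa$ depends on $z$ only through $y=P^\perp z$, and $P\kappa$ does not depend on $z$. Differences along action coordinates are orthogonal to $U$, so $P\kappa$ does not depend on $a$ either. Call this constant $c_0$. With $w=Pz$ and $\nu(y,a)=P^\perp(\kappa+Wy)$, we get
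$$P^\perp\lambda=\nu(y,a)+P^\perp Ww,\qquad P\lambda=c_0+PWy+PWw.$$

A Gaussian factor has $\mathcal Z_i=\mathbb R$ and $\log h_i(t)=-t^2/2+\text{affine}(t)$. Every vector of $U$ vanishes on the non-Gaussian factors. So $\mathcal Z$ is invariant under translation by $U$, and
$$\prod_ih_i(z_i')=g(y')\exp\{-\tfrac12\|w'\|^2+\langle c_1,w'\rangle\}$$
for some function $g$ and some $c_1\in U$. Substituting into (1) and completing the square gives the form in Def. 5, with
$$R_0=PWP,\qquad R_1=P^\perp WP,\qquad R_2=PWP^\perp.$$

**Step 4: The coupling rank.** Let $H_n=U_n^\perp$ be the row space of $B_n$. By construction,
$$H_{n+1}=H_n+WH_n+W^\top H_n.\tag{7}$$
The ranges of $R_2$ and $R_1^\top$ therefore lie in $PH_{n+1}$, which has dimension $\dim U_n-\dim U_{n+1}$. These differences sum to at most $d$ over $n<m$, so one of them is at most $d/m$. This proves part 2. ∎

*Proof of Corollary 8.* The space $H_0$ is invariant under translations, and $W$ and $W^\top$ commute with them. After complexification, the Fourier transform on $\Gamma$ splits each $H_n$ into one subspace of $\mathbb C^q$ per character. The recursion (7) acts on each character separately.

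For a given character, the subspaces increase strictly until they become constant. A sequence that starts at zero stays at zero. Any other sequence starts in dimension at least one, so it is constant from step $q-1$ onwards. Hence $U_{q-1}=U_q$, and Thm. 6 gives coupling rank zero. ∎

### A.4 Proof of Theorem 11

**Step 1: Each anchor depends on few latents.** In the continuous case, choose $\hat z^*$ with $u_S(\hat z^*)=x^*$. Since $Du(\hat z^*)$ is invertible, a set $J$ as in Lemma 14 exists. That lemma and (5) give the bound $s\hat\Delta^4$. In the discrete case, apply Lemma 15 with $Q=q^s$. This proves part 1.

Now let $\theta$ be $s$-anchored, with anchors $F_j$ on sets $S_j$. Since $u_j$ is a function of $\hat F_j=F_j\circ u$, it depends on at most $K$ latents. It remains to count, for a fixed latent $k$, the indices $j$ for which $\hat F_j$ depends on $k$.

Suppose there are $N$ such indices. Each $S_j$ meets at most $s^2$ of the sets, counting itself. So we can select $m\ge N/s^2$ of these indices whose sets are pairwise disjoint. Relabel them $1,\dots,m$.

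**Step 2: Bounding $m$ in the continuous case.** By disjointness, there is a single point $z^*$ whose restriction to each $S_j$ is a point of curvature for the $j$th anchor. Let $\hat z^*=u^{-1}(z^*)$.

Apply the Laplace expansion to $\det Du(\hat z^*)$ along the row blocks $S_1,\dots,S_m$ and the remaining rows. Some term is nonzero. It gives pairwise disjoint sets $J_1,\dots,J_m$ for which every $\partial_{J_j}u_{S_j}(\hat z^*)$ is invertible. This is a block version of the permutation argument of Lachapelle et al. (2022).

By Lemma 14, each $J_j$ meets $N_2(k)$. Hence $m\le\hat\Delta^4$ and $N\le s^2\hat\Delta^4$.

**Step 3: Bounding $m$ in the discrete case.** Write $\hat F_j=F_j^{\rm in}+F_j^{\rm out}$ as in Lemma 15, with $Q=q^s$. Choose $\alpha_j$ so that $\langle\alpha_j,F_j^{\rm in}\rangle$ is nonconstant. The two terms depend on disjoint sets of latents. So wherever $\langle\alpha_j,\hat F_j\rangle$ is maximal, $\langle\alpha_j,F_j^{\rm in}\rangle$ is maximal too, and likewise for minima.

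The sets $S_j$ are disjoint and $u$ is onto. Hence, for each of the $2^m$ ways to choose "maximal" or "minimal" for every $j$, some point $\hat z$ realizes all the choices at once. Different choices give different values of $(F_1^{\rm in},\dots,F_m^{\rm in})$, and so different configurations on $N_{3Q}(k)$. By (5),
$$2^m\le q^{\hat\Delta^{6Q}}.$$
Thus $N\le s^2\hat\Delta^{6Q}\log_2q\le K$. This proves part 2.

**Step 4: The converse.** Substitute the expression in Def. 9 into (2), and absorb the determinant into $\hat h$. Let $\hat I_c$ be the set of latents on which $u_{I_c}$ depends. Then $|\hat I_c|\le K\Delta$. Each latent affects at most $K$ factors, so it lies in at most $K\Delta$ of these sets. This proves part 3. ∎

### A.5 Verifying the examples of Section 3.2.1

In each example, no nonzero linear combination of the $\lambda_i$ is constant, so Thm. 3 applies. Since the noise is standard Gaussian, every orthogonal $L$ defines an equivalent model through (3).

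**(a)** Changing $z_i$ shows that $M=e_ie_i^\top$ lies in $\mathcal M$. By (F1), the support of row $i$ of $L$ is a clique of $\hat G^z$, with loops. It therefore has at most $\hat\Delta$ elements. If $L_{ik}\ne0$, then $L^\top e_i$ is supported on the learned children of $k$. The vectors $L^\top e_i$ are linearly independent, so column $k$ also has at most $\hat\Delta$ nonzero entries. The bound is attained when $V=0$ and $L$ is block diagonal with dense orthogonal blocks of size $\hat\Delta$.

For the claim about the graph, use $\det L\ne0$ to choose a permutation $\sigma$ with $L_{i,\sigma(i)}\ne0$ for all $i$. Suppose $V_{ij}\ne0$ with $i\ne j$. Since $W=L\hat WL^\top$, some learned edge joins the supports of rows $i$ and $j$. These supports are cliques containing $\sigma(i)$ and $\sigma(j)$, so the undirected distance between $\sigma(i)$ and $\sigma(j)$ is at most three.

**(b)** As in (a), the unit vector of $z_i$ lies in the space $E_j$ of the input $j=z_i$. The row of $W$ indexed by $z_i$ is the unit vector of $r_i$ plus a combination of at most $\Delta$ unit vectors of factors $z_l$. Solving for the unit vector of $r_i$ gives a left inverse of $B_1$ whose sparsity depends only on $\Delta$.

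**(c)** The eigenvector matrix is
$$L_{ik}=\sqrt{2/(d+1)}\,\sin\frac{\pi ik}{d+1}.$$
No entry vanishes, because $d+1$ is prime. The eigenvalues $2\cos\frac{\pi k}{d+1}$ are nonzero, because $d+1$ is odd.

**(d)** Circulant matrices commute and $R^\top R=\hat R^\top\hat R$. So $L=R^{-1}\hat R$ is orthogonal, and
$$L^\top R^\top\varphi(RL\hat z)=\hat R^\top\varphi(\hat R\hat z).$$
Both graphs are the ring with loops. Moreover,
$$L=2I-\tfrac32R^{-1},\qquad R^{-1}=\frac{1}{1-(-1/2)^d}\sum_{n=0}^{d-1}(-1/2)^nS^n,$$
so $L$ has no zero entry when $d\ge3$.

Finally, let $\rho_i^\top$ be row $i$ of $R$. Changing one coordinate of $Rz$ shows that $\rho_i\rho_i^\top\in\mathcal M_i$, so $\rho_i\in E_i$. These vectors span $\mathbb R^d$, and therefore $U_0=\{0\}$.
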